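\documentclass[a4paper,11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathpazo}
\usepackage[margin=1in]{geometry}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\hG}{\widehat{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Lap}{\mathtt{Lap}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\sign}{sign}

\title{The price of sparsity in differentially private synthetic graphs}
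\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Liu, Upadhyay and Zou showed how to privately release, in almost linear time, a synthetic graph with no more edges than its input. We prove that a sparse output can cost a polynomial factor in accuracy, even if negative weights are allowed. Let $\eps\le1$ and $\delta\le\eps/n^2$. Suppose an $(\eps,\delta)$-private algorithm maps weighted graphs with $n$ vertices and at most $m$ edges ($m$ large) to graphs with at most $s\ge m$ edges, and each \emph{single} cut is accurate with probability $0.99$. Then its error is
\[
\Omega\Big(\frac a\eps\log\Big(1+\frac{n^2}{a\sqrt s}\Big)\Big),\qquad a=\min\{m,\sqrt{mn}\}.
\]
For $s\ge2m$ and inverse-polynomial $\eps,\delta$, this is tight up to a constant, except near one threshold value of $s$, where the gap is $O(\log n)$. In particular, with $O(m)$ output edges and $m\le n^{3/2-\Omega(1)}$, one cut is as hard as all cuts.

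We also prove a computational bound for constant $\eps$ and $m=n^\kappa$, $0<\kappa<2$. If planted clique is hard, no polynomial-time private algorithm with $m^{1+o(1)}$ output edges answers all $(S,T)$-cuts with $|S|=|T|$ to within $o(\log n)$ per crossing edge plus $n^{o(1)}|S|^{2-\Omega(1)}$. Error $O(|S|^{3/2}\log n)$ is achievable with a dense output or in exponential time.
\end{abstract}
\maketitle

\section{Introduction}

Suppose a payment network wants to publish a weighted graph of transfers between accounts. One analyst will ask how much money crosses one particular regional boundary. Another will search for small groups of accounts with unusually large transfers between them. Both are asking cut queries. The network wants to protect each transfer with differential privacy~\cite{DMNS}. As most pairs of accounts never interact, it also wants the published graph to be about as small as the real one.

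Liu, Upadhyay and Zou~\cite{LUZ} made this last wish an explicit design goal. Their high-pass filter perturbs the $m$ existing edges and deletes those that come out light. It takes linear time, returns at most $m$ edges, and errs by $O(\log(n/\delta)/\eps)$ per edge crossing a cut. For the largest error over all cuts, sparsity is free when time is unlimited: one can replace any private release by the nearest $m$-edge graph, at most doubling the error.

Neither of our analysts needs a bound on the largest error over all cuts. Both are well served by adding Laplace noise to all $\binom n2$ pairs:
\begin{enumerate}
\item Each fixed cut has error $O(n/\eps)$ with probability $0.99$. For $m\gg n$, this is far below the optimal all-cuts error $\widetilde\Theta(\sqrt{mn}/\eps)$~\cite{EKKL,LUZopt}.
\item All $(S,T)$-cuts with $|S|=|T|=k$ have error $O(k^{3/2}\log n/\eps)$ with high probability. The filter's error on such a cut can be of order $k^2\log n/\eps$.
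\end{enumerate}
This release is a complete graph, which leads to our question:
\begin{quote}
How much of the accuracy of the dense Laplace mechanism can a private synthetic graph retain if it has to be sparse?
\end{quote}

We show that, over a wide range of parameters, it retains neither advantage. The main tool for the first one is a lower bound on the total weight of the output, proved in Appendix~\ref{app:mass}.

\begin{lemma}[Informal]\label{lem:informal}
Let $\eps\le1$, $\delta\le\eps/n^2$, and let $m$ be large. Consider graphs with at most $m$ edges, all of the same integer weight $w$. Suppose an $(\eps,\delta)$-private synthetic graph answers each fixed cut, with probability $0.99$, to within a small constant times $w\min\{m,\sqrt{mn}\}$. Then on some such input, with constant probability, the absolute values of the output weights sum to $\Omega(we^{-\eps w}n^2)$.
\end{lemma}

For $w\approx1/\eps$, this is as much weight as the dense Laplace mechanism adds. A sparse graph must put this weight on few edges, and then its cuts fluctuate.

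\subsection{Problem definition.}
An input is a vector $G\in\R_{\ge0}^{\binom n2}$ of weights on the pairs of $V=[n]$, and its edges are its nonzero coordinates. We write $\cG_m$ for the inputs with at most $m$ edges. An output $\hG$ is a \emph{signed} graph, that is, any vector in $\R^{\binom n2}$. For disjoint $S,T\subseteq V$, let $\Phi_G(S,T)$ be the total weight and $e_G(S,T)$ the number of edges between $S$ and $T$. Put $\Phi_G(S)=\Phi_G(S,V\setminus S)$. Logarithms are natural.

\begin{definition}[Edge-level privacy~\cite{DMNS}]
Two inputs are neighbors if they differ in one coordinate, by at most $1$. An algorithm $\cA$ is $(\eps,\delta)$-DP if $\Pr[\cA(G)\in O]\le e^\eps\Pr[\cA(G')\in O]+\delta$ for all neighbors $G,G'$ and all events $O$.
\end{definition}

The bound $m$ is public. Privacy is required on all inputs, while accuracy and sparsity are required only on $\cG_m$. We call $\cA$ \emph{$s$-sparse} if it returns at most $s$ edges on every input in $\cG_m$.

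\medskip\noindent\emph{Utility metric for a single cut.}
We say that $\cA$ has \emph{single-cut error} $\alpha$ on a class of inputs if, for every $G$ in the class and every $S\subseteq V$,
\begin{equation}\label{eq:single}
\Pr\big[\,|\Phi_G(S)-\Phi_{\hG}(S)|\le\alpha\,\big]\ge0.99 .
\end{equation}
This is the ``for each'' guarantee of~\cite{BBDS,ACK}: the cut may depend on the input, but not on the algorithm's coins. By Markov's inequality, lower bounds on $\alpha$ also apply, up to a constant, to the expected error of the worst fixed cut. Throughout,
\[
a=\min\{m,\sqrt{mn}\},\qquad b=n^2/\sqrt s .
\]

\subsection{Overview of our results}

\noindent\textbf{The trade-off between size and single-cut error.}
Our first result needs no computational assumption.

\begin{theorem}[Informal version of Theorems~\ref{thm:lower}, \ref{thm:filter} and~\ref{thm:all}]
Let $m$ be large, $m\le s\le n^2$, $\eps\le1$ and $\delta\le\eps/n^2$. Every $s$-sparse $(\eps,\delta)$-DP algorithm has single-cut error $\Omega\big(\frac a\eps\log(1+b/a)\big)$ on $\cG_m$. If $s\ge2m$ and $\eps,\delta\ge n^{-O(1)}$, polynomial-time algorithms match this within a factor $O(\log n)$. They match it within a constant if $m\le n$, or $b=O(a)$, or $b\ge a\,n^{\Omega(1)}$.
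\end{theorem}

\begin{table}[h]
\centering
\caption{Error in units of $1/\eps$, for large $m$, $\eps\le1$ and $n^{-O(1)}\le\delta\le\eps/n^2$. The last two columns give the optimal error of a signed synthetic graph.}\label{tab}
\renewcommand{\arraystretch}{1.3}
\small
\begin{tabular}{|c|c|c|c|}
\hline
\textbf{Input edges}&\textbf{All cuts}&\textbf{One cut, any size}&\textbf{One cut, $2m$ edges}\\
\hline
$m\le n$&$O(m\log n)$ \cite{LUZ}&$\Theta(m\log(1+n/m))$&$\Theta(m\log n)$\\
\hline
$n\le m\le n^{3/2-\Omega(1)}$&$O(\sqrt{mn}\log n)$ via \cite{LM}&$\Theta(n)$&$\Theta(\sqrt{mn}\log n)$\\
\hline
$m\ge n^{3/2}$&$O(\sqrt{mn}\log n)$ via \cite{LM}&$\Theta(n)$&$\Theta(n^2/\sqrt m)$\\
\hline
\end{tabular}
\end{table}

Under the assumptions of Table~\ref{tab}, there are three consequences.
\begin{enumerate}
\item For $m\le n$, the filter of~\cite{LUZ} is optimal up to a constant. This holds against algorithms that have unlimited time, may use $n^{2-\Omega(1)}$ signed edges, and need to answer only one cut.
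\item For $m\ge n$, one cut is as hard as all cuts until the output has $n^{3-o(1)}/m$ edges.
\item At $m=n^{3/2}$, preserving sparsity raises the optimal error from $\Theta(n/\eps)$ to $\Theta(n^{5/4}/\eps)$. For $m\ge n^{1+\Omega(1)}$, error $O(n/\eps)$ requires $\Omega(n^2)$ output edges.
\end{enumerate}

\medskip\noindent\textbf{Nonnegative outputs and relative error.}
Suppose the output is nonnegative and a relative error $\gamma$ is allowed. Following Eli\'a\v s et al.~\cite{EKK}, Liu and Meng~\cite{LM} showed that the optimal additive error for all cuts is $\Theta(n\log n/(\gamma\eps))$ in the main parameter range. Theorem~\ref{thm:nonneg} shows that their lower bound already holds for a single cut, whatever the number of output edges. It needs success probability $0.99$ and $n^{-1/2+\Omega(1)}\le\gamma\le c$ for a small absolute constant $c$.

\medskip\noindent\textbf{Small cuts in polynomial time.}
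The second advantage of the Laplace mechanism survives projection onto $m$-edge graphs, so any obstacle to keeping it must be computational.

\begin{theorem}[Informal version of Theorem~\ref{thm:hard}]
Assume planted clique is hard. Fix $\eps,\eta\in(0,1]$ and $\kappa\in(0,2)$, and let $m=n^\kappa$ and $\delta\le\eps/n^2$. For some $c>0$, no polynomial-time $(\eps,\delta)$-DP algorithm on $\cG_m$ returns, with probability $2/3$, a graph with at most $mn^c$ edges whose error on every $(S,T)$-cut with $|S|=|T|$ is at most
$\big(c\,e_G(S,T)\log n+n^c|S|^{2-\eta}\big)/\eps$.
\end{theorem}

For $\delta\ge n^{-O(1)}$, the filter achieves the first term alone, with a larger constant. For $\eta=1/2$, the second term alone is achievable if any one of privacy, sparsity and polynomial time is dropped (Fact~\ref{fact:easy}). Appendix~\ref{app:compare} compares our results with earlier work.

\section{Technical Overview}

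\noindent\textbf{(1) Accuracy on one cut forces a heavy output.}
Let $G$ be a random bipartite graph of density $p$ with edge weights $w$, and let $D$ be the matrix of errors in the output. A lower bound for all cuts may inspect $D$ and then choose a bad cut. We have to choose the cut first, and we use two distributions to do so.

A uniformly random cut has error of order $\|D\|_F$ with constant probability, so $\|D\|_F=O(\alpha)$. The second distribution is tilted towards $G$: the signs of the endpoints of a typical edge have correlation about $\theta=a/m$. We construct it so that \emph{every} bilinear form $x^\top Dy$ has variance $O(\|D\|_F^2)$. The algorithm therefore cannot be right on most tilted cuts and compensate on a few. It has to match their mean, and this forces it to put weight $\Omega(wm)$ on the true edges, unless its total weight is already $\Omega(wn^2)$.

By privacy, a true edge receives in expectation at most about $e^{\eps w}$ times the weight of a non-edge. So the total weight is $\Omega(we^{-\eps w}n^2)$. A graph with $s$ edges and $\|D\|_F=O(\alpha)$ has total weight $O(\alpha\sqrt s+wm)$. Choosing $w$ gives the trade-off.

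\medskip\noindent\textbf{(2) A sparse output reveals a planted clique.}
Take a random submatrix of a planted clique instance, keep each edge with a small probability $\rho$, and run the private algorithm. Accuracy forces the average output weight inside the clique to be about twice the overall average.

The dense Laplace mechanism achieves this without locating the clique, because each surviving edge raises its own output weight. A sparse private output with bounded weights cannot do so: a given pair is rarely in the output, whether or not it is in the input. The excess must come from the rest of the submatrix, so the output is a weak predictor of membership in the clique. We amplify it using many submatrices that share only four vertices.

\section{Sparse private release for a single cut}\label{sec:single}

The proofs for this section are in Appendix~\ref{app:single}. Here $m_0$ is a sufficiently large absolute constant.

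\subsection{Lower bounds}

\begin{theorem}\label{thm:lower}
Let $m_0\le m\le\binom n2$, $m\le s\le n^2$, $0<\eps\le1$ and $0\le\delta\le\eps/n^2$. If an $s$-sparse $(\eps,\delta)$-DP algorithm has single-cut error $\alpha$ on $\cG_m$, then
\[
\alpha=\Omega\Big(\frac a\eps\log\Big(1+\frac ba\Big)\Big).
\]
If it has single-cut error $\alpha$ only on the unweighted graphs in $\cG_m$, then $\alpha=\Omega(\min\{a,b\})$.
\end{theorem}

\begin{theorem}\label{thm:nonneg}
There is an absolute constant $c>0$ with the following property. Let $m,\eps,\delta$ be as in Theorem~\ref{thm:lower} and let $0\le\gamma\le ca/m$. Suppose an $(\eps,\delta)$-DP algorithm returns nonnegative graphs of any size, and for every $G\in\cG_m$ and $S\subseteq V$,
\[
\Pr\big[\,|\Phi_G(S)-\Phi_{\hG}(S)|\le\gamma\Phi_G(S)+\alpha\,\big]\ge0.99 .
\]
Then $\alpha\ge\frac{ca}\eps\log(n^2/m)$.
\end{theorem}

For $n^{-1/2+\Omega(1)}\le\gamma\le c$, taking $m=\lfloor c^2n/\gamma^2\rfloor$ gives the bound $\Omega(n\log n/(\gamma\eps))$ stated above.

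\subsection{Matching algorithms}
Algorithm~\ref{alg:filter} combines two-sided filtering and threshold sampling, both from Cormode et al.~\cite{CPST}. We contribute only the choice of parameters and the analysis.

\begin{algorithm}[h]
\caption{Two-sided filtering followed by sampling}\label{alg:filter}
\KwIn{A graph $G$ and parameters $m,s,\eps$.}
\KwOut{A signed graph with at most $s$ edges.}
Set $t=\frac2\eps\log(1+b/m)$, $h=t+1/\eps$, $q=e^{-\eps t}$ and $\tau=200n^2hq/s$\;
\For{each pair $e$}{
Draw $Z_e\sim\Lap(1/\eps)$; set $F_e=G_e+Z_e$ if $|G_e+Z_e|>t$, and $F_e=0$ otherwise\;
With probability $\min\{1,|F_e|/\tau\}$ set $\hG_e=\sign(F_e)\max\{|F_e|,\tau\}$; otherwise set $\hG_e=0$\;
}
\Return{$\hG$ if it has at most $s$ edges, and the empty graph otherwise.}
\end{algorithm}

\begin{theorem}\label{thm:filter}
For $2\le2m\le s\le n^2$ and $\eps>0$, Algorithm~\ref{alg:filter} is $(\eps,0)$-DP and $s$-sparse. Its single-cut error on $\cG_m$ is $O\big(\frac m\eps\log(1+b/m)\big)$, which is $O(b/\eps)$.
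\end{theorem}

This matches Theorem~\ref{thm:lower} when $m\le n$ or $b=O(a)$. For the remaining range we combine the algorithm of~\cite{LM} with a separate treatment of heavy edges, in the spirit of~\cite{LUZopt}.

\begin{theorem}\label{thm:all}
Let $m\ge n$, $n^{-O(1)}\le\eps\le1$ and $n^{-O(1)}\le\delta<1/10$. There is a polynomial-time, $2m$-sparse, $(\eps,\delta)$-DP algorithm that, on every $G\in\cG_m$ and with probability $1-O(1/n)$, has error $O(\sqrt{mn}\log n/\eps)$ on all cuts simultaneously.
\end{theorem}

\section{Sparse private release for small cuts}\label{sec:small}

We use a weak form of the planted clique conjecture~\cite{Jer,Kuc}. The usual conjecture asserts it for every $\xi<1/2$.

\begin{hypothesis}\label{hyp}
For some $\xi\in(0,1/2)$, no randomized polynomial-time algorithm distinguishes, with error probability $o(1)$ in both cases, between $G(N,1/2)$ and $G(N,1/2)$ with a clique planted on $\lceil N^\xi\rceil$ random vertices.
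\end{hypothesis}

\begin{theorem}\label{thm:hard}
Assume Hypothesis~\ref{hyp}. For all $\kappa\in(0,2)$ and $\eta\in(0,1]$ there is $c>0$ such that the following holds. Fix $\eps\in(0,1]$, and let $m=\lfloor n^\kappa\rfloor$ and $\delta\le\eps/n^2$. There is no polynomial-time $(\eps,\delta)$-DP algorithm that, for all large $n$ and all $G\in\cG_m$, returns with probability at least $2/3$ a signed graph $\hG$ with at most $mn^c$ edges such that
\begin{equation}\label{eq:small}
|\Phi_G(S,T)-\Phi_{\hG}(S,T)|\le\frac{c\,e_G(S,T)\log n+n^c|S|^{2-\eta}}\eps
\end{equation}
for all disjoint $S,T$ with $|S|=|T|$.
\end{theorem}

Without privacy, $G$ itself meets these requirements. The following standard observation (compare~\cite{GRU}) shows that sparsity and efficiency are also needed for the conclusion when $\eta\le1/2$. Both proofs are in Appendix~\ref{app:small}.

\begin{fact}\label{fact:easy}
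With probability $1-O(1/n)$, error $O(|S|^{3/2}\log n/\eps)$ on all cuts with $|S|=|T|$ is achieved by a polynomial-time $(\eps,0)$-DP algorithm with a dense signed output. On $\cG_m$, it is also achieved by an exponential-time $(\eps,0)$-DP algorithm with output in $\cG_m$.
\end{fact}

\section{Conclusion and Limitations}
The sparsity requirement of~\cite{LUZ} has a polynomial cost, unconditionally for single cuts and under planted clique for small cuts. In both settings we found a range in which their linear-time filter can be improved by at most a constant factor.

For $m>n$ and $\omega(1)\le b/a\le n^{o(1)}$, our single-cut bounds differ by a factor of up to $O(\log n)$. The single-cut lower bounds assume success probability $0.99$. The median trick does not extend them to $2/3$, because a median of cut functions need not be a cut function. Our bounds concern synthetic graphs, and Remark~\ref{rem:sketch} shows that Theorem~\ref{thm:lower} fails for general data structures. We do not settle the question in~\cite{LUZ} of whether error $\widetilde O(\sqrt{mn})$ is achievable in linear time.

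\appendix

\section{Technical background}

For a matrix $B$, we write $\|B\|$ for the spectral norm, $\|B\|_F$ for the Frobenius norm, and $\|B\|_1$ for the sum of the absolute values of the entries. Also $\|B\|_{\infty\to1}$ is the maximum of $x^\top By$ over sign vectors, or equivalently over vectors with entries in $[-1,1]$.

\subsection{Differential privacy}
Adding independent $\Lap(1/\eps)$ noise to every weight is $(\eps,0)$-DP~\cite{DMNS}. We use post-processing, basic adaptive composition and the following form of group privacy.

\begin{fact}\label{fact:group}
Let $\cA$ be $(\eps,\delta)$-DP, let $G,G'$ be joined by at most $r$ neighboring steps, and let $f$ take values in $[0,\Lambda]$. Then $\E f(\cA(G))\le e^{\eps r}\big(\E f(\cA(G'))+\Lambda\delta/\eps\big)$.
\end{fact}
\begin{proof}
Iterating the definition gives the factor $e^{\eps r}$ and the additive term $\delta\sum_{i<r}e^{i\eps}\le\delta e^{\eps r}/\eps$. Apply this to the events $\{f>t\}$ and integrate over $t\in[0,\Lambda]$.
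\end{proof}

\begin{fact}[{\cite[Theorem 1.1]{LM}}]\label{fact:LM}
Let $\gamma\le1/4$, $\eps\le1$ and $\delta,\beta<1/10$ all be at least $n^{-O(1)}$. There is a polynomial-time $(\eps,\delta)$-DP algorithm that maps any nonnegative graph $G$ to a nonnegative graph $\hG$ such that, with probability at least $1-\beta$, every $S$ satisfies $|\Phi_G(S)-\Phi_{\hG}(S)|\le\gamma\Phi_G(S)+O(n\log n/(\eps\gamma))$.
\end{fact}

\subsection{Inequalities}
Besides the usual inequalities of Chernoff, Hoeffding, Bernstein and Paley--Zygmund, we need three facts.

\begin{fact}[Gaussian Poincar\'e inequality~\cite{BLM}]\label{fact:poincare}
If $g$ is a standard Gaussian vector and $f$ is smooth and bounded, then $\Var f(g)\le\E\|\nabla f(g)\|^2$.
\end{fact}

\begin{fact}[Grothendieck factorization~\cite{Pis}]\label{fact:groth}
For every real matrix $B$ there are probability vectors $\pi$ on its rows and $\pi'$ on its columns such that, for all real $x,y$,
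\[
|x^\top By|\le2\|B\|_{\infty\to1}\Big(\sum_u\pi_ux_u^2\Big)^{1/2}\Big(\sum_v\pi'_vy_v^2\Big)^{1/2}.
\]
\end{fact}

\begin{fact}\label{fact:lap}
A sum of at most $r$ independent $\Lap(1/\eps)$ variables exceeds $t/\eps$ in absolute value with probability at most $2\exp(-\frac18\min\{t^2/r,t\})$.
\end{fact}

The last fact is Chernoff's bound applied with $\E e^{\lambda Z}\le e^{2\lambda^2}$, which holds for $Z\sim\Lap(1)$ and $|\lambda|\le1/2$.

\section{Proof of Lemma~\ref{lem:informal}}\label{app:mass}

Split $V$ into sets $L,R$ of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. Put $P=|L||R|$, so that $n^2/5\le P\le n^2/4$. For a signed graph $H$, let $M_H\in\R^{L\times R}$ hold its weights between $L$ and $R$.

\begin{lemma}[Formal version of Lemma~\ref{lem:informal}]\label{lem:mass}
There is an absolute constant $c_1\in(0,10^{-5}]$ with the following property. Let $m_0\le m\le\binom n2$, $0<\eps\le1$, $\delta\le\eps/n^2$, and let $w\ge1$ be an integer. Let $\cA$ be $(\eps,\delta)$-DP with single-cut error $\alpha\le c_1wa$ on the graphs in $\cG_m$ whose edges all have weight $w$. Then for some such graph $G$ with at most $2\cdot10^{-5}m$ edges, with probability at least $1/5$,
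\[
\|M_{\hG}-M_G\|_F\le10\alpha\qquad\text{and}\qquad\|M_{\hG}\|_1>\frac{we^{-\eps w}n^2}{750}.
\]
\end{lemma}

We first construct the tilted cuts.

\begin{lemma}\label{lem:tilt}
Let $A\in\R^{L\times R}$ satisfy $\|A\|\le1$. There are a distribution $\cD_A$ on $\{\pm1\}^L\times\{\pm1\}^R$ and numbers $\beta_{uv}\in[1/3,1]$ such that, for every $D\in\R^{L\times R}$ and $(x,y)\sim\cD_A$,
\[
\E[x^\top Dy]=\sum_{u,v}\beta_{uv}A_{uv}D_{uv},\qquad\Var[x^\top Dy]\le7\|D\|_F^2 .
\]
\end{lemma}
\begin{proof}
Let $g\in\R^R$ be standard Gaussian. Put $\bar x=\sin(Ag)$ and $\bar y=\sin(g)$, coordinatewise. Given $g$, choose all signs independently, with means $\bar x$ and $\bar y$.

Let $A_u$ be row $u$ of $A$. From $2\sin\phi\sin\psi=\cos(\phi-\psi)-\cos(\phi+\psi)$ and $\E\cos\langle z,g\rangle=e^{-\|z\|^2/2}$, we get
\[
\E[x_uy_v]=e^{-(1+\|A_u\|^2)/2}\sinh(A_{uv}).
\]
Since $\|A_u\|\le1$, this equals $\beta_{uv}A_{uv}$ for some $\beta_{uv}\in[e^{-1},e^{-1/2}\sinh1]\subset[1/3,1]$.

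For a fixed vector $z$, the function $\langle z,\bar x\rangle$ is odd in $g$, and its gradient has norm at most $\|A\|\|z\|\le\|z\|$. By Fact~\ref{fact:poincare}, $\E\langle z,\bar x\rangle^2\le\|z\|^2$, and the same holds for $\bar y$. Summing over the columns and over the rows of $D$,
\begin{equation}\label{eq:iso}
\E\|D^\top\bar x\|^2\le\|D\|_F^2,\qquad\E\|D\bar y\|^2\le\|D\|_F^2 .
\end{equation}
Given $g$, the three terms of
\[
x^\top Dy-\bar x^\top D\bar y=(x-\bar x)^\top D\bar y+\bar x^\top D(y-\bar y)+(x-\bar x)^\top D(y-\bar y)
\]
are centered and uncorrelated. Their variances are at most $\|D\bar y\|^2$, $\|D^\top\bar x\|^2$ and $\|D\|_F^2$. So the expected conditional variance is at most $3\|D\|_F^2$.

The conditional mean $\bar x^\top D\bar y$ has gradient of norm at most $\|D\bar y\|+\|D^\top\bar x\|$. By Fact~\ref{fact:poincare} and~\eqref{eq:iso}, its variance is at most $4\|D\|_F^2$. The law of total variance completes the proof.
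\end{proof}

For sign vectors $x,y$, let $S_{x,y}\subseteq V$ be the set of vertices with sign $+1$. Edges inside $L$ or inside $R$ are cut by $S_{x,y}$ exactly when they are cut by $S_{x,-y}$. Hence $\Phi_H(S_{x,-y})-\Phi_H(S_{x,y})=x^\top M_Hy$. If~\eqref{eq:single} holds for $G$ and all $S$, and $D=M_{\hG}-M_G$, it follows that
\begin{equation}\label{eq:bilinear}
\Pr\big[\,|x^\top Dy|>2\alpha\,\big]\le0.02\qquad\text{for all fixed sign vectors }x,y .
\end{equation}
By averaging, the same holds for random $x,y$ that are independent of the algorithm's coins.

\begin{lemma}\label{lem:two}
Fix $G$ satisfying~\eqref{eq:bilinear}, and fix $A$ with $\|A\|\le1$. With probability at least $0.76$,
\[
\|D\|_F\le10\alpha\qquad\text{and}\qquad\Big|\sum_{u,v}\beta_{uv}A_{uv}D_{uv}\Big|\le40\alpha .
\]
\end{lemma}
\begin{proof}
For fixed $D$ and uniform $x,y$, we have $\E(x^\top Dy)^2=\|D\|_F^2$ and
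$\E(x^\top Dy)^4\le3\E\|Dy\|^4\le9\|D\|_F^4$.
By Paley--Zygmund, $|x^\top Dy|\ge\|D\|_F/5$ with probability at least $(24/25)^2/9>1/10$. Comparing with~\eqref{eq:bilinear} gives $\Pr[\|D\|_F>10\alpha]\le0.2$.

Next fix a $D$ that satisfies the first inequality but not the second. Under $\cD_A$, the form $x^\top Dy$ has variance at most $700\alpha^2$, and its mean exceeds $40\alpha$ in absolute value. By Chebyshev's inequality, $|x^\top Dy|>2\alpha$ with probability at least $1-700/38^2>1/2$. By~\eqref{eq:bilinear}, such a $D$ occurs with probability at most $0.04$.
\end{proof}

The next lemma supplies the hard input and the matrix $A$. We index $L\times R$ by $e$.

\begin{lemma}\label{lem:test}
For $m_0\le m\le\binom n2$ there are $\mu\le10^{-5}m$ and $\theta>0$ with $\theta\mu\ge c_0a$, where $c_0>0$ is absolute, such that the following holds. Let $X\in\{0,1\}^{L\times R}$ have independent entries of mean $p=\mu/P$. With probability at least $0.95$, $X$ has at most $2\mu$ ones and there is a matrix $A$ with
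\[
\|A\|\le1,\qquad|A_e|\le\theta(X_e+p)\ \text{ and }\ A_eX_e\ge0\ \text{ for all }e,\qquad\sum_eA_eX_e\ge\frac{\theta\mu}4 .
\]
\end{lemma}
\begin{proof}
\emph{Case 1: $10^{-5}m\ge1024n$.} Take $\mu=10^{-5}m$ and $\theta=\frac1{36}\sqrt{n/\mu}$, so $\theta\mu=\Omega(\sqrt{mn})$. Let $B=X-p\one\one^\top$. For fixed sign vectors, $x^\top By$ is a sum of independent centered variables bounded by $1$, with total variance at most $\mu$. By Bernstein's inequality it exceeds $2\sqrt{\mu n}$ with probability at most $e^{-n}$. So, except with probability $(2/e)^n$,
\[
\|B\|_{\infty\to1}\le2\sqrt{\mu n}\le\mu/16 .
\]
In that case $X$ has at most $2\mu$ ones. Take $\pi,\pi'$ from Fact~\ref{fact:groth}, and let $L'=\{u:\pi_u\le4/|L|\}$ and $R'=\{v:\pi'_v\le4/|R|\}$. Each contains at least three quarters of its side. Let $B'$ equal $B$ on $L'\times R'$ and zero elsewhere. Then
\[
\|B'\|\le16\sqrt{\mu n/P}\le36\sqrt{\mu/n}.
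\]
Set $A=\theta B'$. The block $L'\times R'$ contains at least $9\mu/16-\mu/16=\mu/2$ ones, and $A_e=\theta(1-p)\ge\theta/2$ on each of them. The entrywise conditions are immediate.

\emph{Case 2: $10^{-5}m<1024n$.} Take $\mu=\min\{10^{-5}m,n/1000\}$ and $\theta=1$, so $\theta\mu=\Omega(m)$. By Chebyshev's inequality, the number of ones lies in $[\mu/2,2\mu]$ except with probability $4/\mu$. The expected number of ones that share a row or column with another one is at most $Pnp^2\le5\mu^2/n\le\mu/200$. So there are at most $\mu/4$ of them except with probability $0.02$. Let $A$ be the indicator matrix of the remaining ones. It has at most one nonzero entry in each row and column, so $\|A\|\le1$.

In both cases the failure probability is at most $0.05$ if $m_0$ is large.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mass}]
Set $c_1=\min\{c_0/1000,10^{-5}\}$, so that $40\alpha\le w\theta\mu/25$. Draw $X$ as in Lemma~\ref{lem:test}. Let $G$ be the bipartite graph with $M_G=wX$, and write $M=M_{\hG}$. Put
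\[
\Lambda=we^{-\eps w}P/150,\qquad W_e=|M_e|\cdot\mathbf 1\big[\|M\|_1\le\Lambda\big].
\]
Each $W_e$ is a function of the output alone, and $\sum_eW_e\le\Lambda$.

Changing $X_e$ takes $w$ neighboring steps, and the other entries are independent of $X_e$. By Fact~\ref{fact:group},
\[
\E[X_eW_e]=p\,\E[W_e\mid X_e=1]\le pe^{\eps w}\Big(\E[W_e\mid X_e=0]+\frac\Lambda{n^2}\Big)\le pe^{\eps w}\Big(\frac{\E W_e}{1-p}+\frac\Lambda{n^2}\Big).
\]
Since $p\le1/4$ and $P\le n^2/4$, summing gives
$\E\sum_e(X_e+p)W_e\le3pe^{\eps w}\Lambda=w\mu/50$.
So, with probability at least $1/2$,
\begin{equation}\label{eq:ontrue}
\sum_e(X_e+p)W_e\le w\mu/25 .
\end{equation}

For each $X$ satisfying the conclusion of Lemma~\ref{lem:test}, fix a corresponding $A$. It depends only on $X$, so Lemma~\ref{lem:two} applies conditionally on $X$. The conclusions of both lemmas and~\eqref{eq:ontrue} hold together with probability at least $1-0.05-0.24-0.5>1/5$.

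Suppose that on this event $\|M\|_1\le\Lambda$. Then $W_e=|M_e|$ for all $e$, and since $wX=M-D$,
\[
\frac{w\theta\mu}{12}\le\sum_e\beta_eA_e\,wX_e\le\theta\sum_e(X_e+p)|M_e|+40\alpha\le\frac{2w\theta\mu}{25}.
\]
This is false, as $1/12>2/25$. So on this event $\|M\|_1>\Lambda\ge we^{-\eps w}n^2/750$. Averaging over $X$ gives the required graph $G$.
\end{proof}

\section{Missing proofs in Section~\ref{sec:single}}\label{app:single}

\subsection{Proof of Theorem~\ref{thm:lower}}
Let $w\ge1$ be an integer with $e^{\eps w}\le12n^2/m$. We claim that accuracy on inputs whose edges have weight $w$ implies
\begin{equation}\label{eq:dich}
\alpha\ge\min\big\{c_1wa,\ we^{-\eps w}b/15000\big\}.
\end{equation}
If $\alpha\le c_1wa$, take an input and an output satisfying the conclusion of Lemma~\ref{lem:mass}. The matrix $M_{\hG}$ has at most $s$ nonzero entries. Cauchy--Schwarz on its support gives
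\[
\frac{we^{-\eps w}n^2}{750}<\|M_{\hG}\|_1\le\sqrt s\,\|M_{\hG}-M_G\|_F+\|M_G\|_1\le10\alpha\sqrt s+\frac{wm}{50000}.
\]
The left side is at least $wm/9000$, so the last term is less than half of it. This proves~\eqref{eq:dich}. Taking $w=1$ gives the statement for unweighted graphs.

For weighted graphs, put $z=b/a$, $\lambda=\log(1+z)$ and $w=\lceil\max\{1,\lambda\}/\eps\rceil$. Since $a\sqrt s\ge m$, we have $z\le n^2/m$. Hence $e^{\eps w}\le e^2(1+z)\le12n^2/m$, and~\eqref{eq:dich} applies. Its first term is at least $c_1a\lambda/\eps$. For the second,
\[
we^{-\eps w}b\ge\frac a{e^2\eps}\cdot\frac{z\max\{1,\lambda\}}{1+z}\ge\frac{a\lambda}{2e^2\eps}.
\]
The last step uses $z/(1+z)\ge1/2$ if $z\ge1$, and $z/(1+z)\ge z/2\ge\lambda/2$ otherwise.\qed

\subsection{Proof of Theorem~\ref{thm:nonneg}}
Take $c=c_1/2$ and $w=\lceil\eps^{-1}\log(n^2/m)\rceil$, and suppose $\alpha\le cwa$. On graphs with at most $m$ edges of weight $w$, the relative term is at most $\gamma wm\le cwa$. So the single-cut error on these graphs is at most $c_1wa$.

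Lemma~\ref{lem:mass} gives a graph $G$ on which $\|M_{\hG}\|_1>wm/(750e)$ with probability at least $1/5$. On the other hand, nonnegativity and~\eqref{eq:bilinear} show that, with probability at least $0.98$,
\[
\|M_{\hG}\|_1=\one^\top M_{\hG}\one\le\|M_G\|_1+2c_1wa\le4\cdot10^{-5}wm .
\]
These events are disjoint, a contradiction.\qed

\subsection{Proof of Theorem~\ref{thm:filter}}
The algorithm post-processes the Laplace mechanism, so it is $(\eps,0)$-DP. We analyze $\hG$ before the final size test, when its coordinates are independent. Given $F_e$, the variable $\hG_e$ has mean $F_e$ and variance at most $\min\{\tau|F_e|,\tau^2\}$.

On a non-edge, $\E F_e=0$, $\E|F_e|=qh$ and $\E F_e^2\le2qh^2$. The expected number of non-edges retained is at most $n^2qh/(2\tau)=s/400$. As $m\le s/2$, the size test fails with probability at most $1/200$.

On an edge, $|F_e-G_e-Z_e|\le t$. Hence $|\E F_e-G_e|\le t$ and $\E(F_e-G_e)^2\le2h^2$. So a fixed cut has bias at most $mt$ and variance at most
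\[
m(2h^2+\tau^2)+n^2(2qh^2+\tau qh)=O\big(h^2(m+b^2q)\big),
\]
where we used $m\le s$, $n\le b$ and $q\le1$.

Both $\sqrt m$ and $b\sqrt q=bm/(m+b)$ are at most $\min\{m,b\}$. Also $\min\{m,b\}\le2m\log(1+b/m)=\eps mt$, so $h\min\{m,b\}\le2mt$. The standard deviation is therefore $O(mt)$. By Chebyshev's inequality, the error is $O(mt)$ except with probability $1/200$.\qed

\subsection{Proof of Theorem~\ref{thm:all}}
Put $t=9\log n/\eps$. The algorithm has four steps.
\begin{enumerate}
\item Add $\Lap(3/\eps)$ noise to all weights, and let $H$ be the set of pairs whose noisy weight exceeds $t$.
\item Release the weights on $H$ with fresh $\Lap(3/\eps)$ noise.
\item Let $G'$ be $G$ with the weights on $H$ set to zero. Apply Fact~\ref{fact:LM} to $G'$ with privacy $(\eps/3,\delta)$, $\beta=1/n$ and $\gamma=\frac14\sqrt{n/m}$. Call the result $G''$, and let $W$ be its total weight.
\item If $W>0$, draw $m$ independent pairs from $G''/W$ and give each draw weight $W/m$. Add them to the graph from step~(2).
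\end{enumerate}
If the result has more than $2m$ edges, return the empty graph. Privacy follows by composition.

With probability at least $1-1/n$, all noise in step~(1) has magnitude at most $t$. Then $H$ contains only edges of $G$, so the result has at most $2m$ edges, and $G'$ has total weight at most $2mt$.

By Fact~\ref{fact:lap} and a union bound over cuts, step~(2) has error $O(\sqrt{mn}/\eps)$. Step~(3) has error
$\alpha_0=2\gamma mt+O(n\log n/(\eps\gamma))=O(t\sqrt{mn})$.
The total weight of a graph is twice its average cut, so $W\le2mt+2\alpha_0=O(mt)$. By Hoeffding's inequality and a union bound, step~(4) changes every cut by at most $W\sqrt{n/m}=O(t\sqrt{mn})$. Each of these statements fails with probability $O(1/n)$.\qed

\section{Missing proofs in Section~\ref{sec:small}}\label{app:small}

\subsection{Proof of Fact~\ref{fact:easy}}
Add $\Lap(1/\eps)$ noise to all pairs. By Fact~\ref{fact:lap}, a cut with $|S|=|T|=k$ has error above $32k^{3/2}\log n/\eps$ with probability at most $2n^{-4k}$. There are at most $n^{2k}$ such cuts, and summing over $k$ proves the first claim.

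For the second, enumerate all supports of size $m$. For each, use a linear program to look for nonnegative weights whose cuts are within these tolerances of the noisy cuts. Return the first solution, or the empty graph if there is none. With probability $1-O(1/n)$ the input is feasible, and then the error is at most twice the tolerance.\qed

\subsection{Proof of Theorem~\ref{thm:hard}}
Take $\xi$ from Hypothesis~\ref{hyp}, and set
\[
\sigma=\min\{\eta\xi/10,\ (2-\kappa)/2\},\qquad c=\kappa\sigma/400 .
\]
Suppose an algorithm $\cA$ as in the theorem exists. We solve planted clique on $N$ vertices, for $N$ large. Put
\[
\ell=\lfloor N^{1-\xi/2}\rfloor,\quad k=\lfloor N^{\xi/2}/2\rfloor,\quad r=\lfloor N/(2\ell)\rfloor,\quad\rho=N^{-\sigma},\quad U=N^{\sigma/100},\quad w=\Big\lceil\frac{\sigma\log N}{10\eps}\Big\rceil,
\]
and $\Gamma=2U/\rho$. Since $\sigma\le\xi/10$, we have $\Gamma^2=o(k)$ and $r/\Gamma^4\ge N^{\Omega(1)}$.

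Let $n$ be the least integer with $m=\lfloor n^\kappa\rfloor\ge\rho\ell^2$. Then $m\le2\rho\ell^2$ and $n\le N^{2/\kappa}$. Also $n\ge2\ell$, because $(2-\kappa)(1-\xi/2)>\sigma$. Our choices give $n^c\le\sqrt U$, $c\log n\le\eps w/20$ and $1/\eps\le w$. So on inputs whose edges have weight $w$, inequality~\eqref{eq:small} implies
\begin{equation}\label{eq:small2}
|\Phi_G(S,T)-\Phi_{\hG}(S,T)|\le\Phi_G(S,T)/20+w\sqrt U\,|S|^{2-\eta}.
\end{equation}

\begin{algorithm}[h]
\caption{Scoring the entries of a matrix}\label{alg:score}
\KwIn{$Y\in\{0,1\}^{\ell\times\ell}$.}
\KwOut{$Z\in\R^{\ell\times\ell}$.}
Form $Y'$ by keeping each one of $Y$ independently with probability $\rho$\;
Identify the rows with $\{1,\dots,\ell\}$ and the columns with $\{\ell+1,\dots,2\ell\}$ by independent uniform bijections\;
Run $\cA$ on the $n$-vertex graph with an edge of weight $w$ for each one of $Y'$\;
Let $M_{ij}$ be the output weight between row $i$ and column $j$\;
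If $M$ has more than $U\rho\ell^2$ nonzero entries, or some $|M_{ij}|>Uw$, reset $M$ to zero\;
\Return{$Z=(M-\avg(M)\one\one^\top)/(\rho w)$, where $\avg(M)$ is the mean entry of $M$.}
\end{algorithm}

The output of Algorithm~\ref{alg:score} always satisfies
\begin{equation}\label{eq:always}
\avg(Z)=0,\qquad\avg(|Z|)\le2U^2,\qquad|Z_{ij}|\le\Gamma .
\end{equation}
Let $I,J\supseteq\{1,2\}$ be sets of $j$ rows and $j$ columns, and suppose the law of $Y$ is invariant under permutations of $I$ and of $J$. Because of the random bijections, so is the law of $Z$. When we expand the square of the average of $Z$ over $I\times J$, at most a $2/j$ fraction of the terms repeat a row or a column. Every other term has expectation $\E[Z_{11}Z_{22}]$. Hence
\begin{equation}\label{eq:sym}
\Big|\E[Z_{11}Z_{22}]-\E\big[\avg(Z_{I\times J})^2\big]\Big|\le4\Gamma^2/j,
\end{equation}
and the same holds with $|Z|$ in place of $Z$. Call $\{1,2\}\times\{1,2\}$ the \emph{corner}.

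\begin{lemma}\label{lem:null}
If $Y$ has ones in the corner and independent uniform bits elsewhere, then $\E[Z_{11}Z_{22}]=o(1)$.
\end{lemma}
\begin{proof}
First let $Y$ be entirely uniform. By~\eqref{eq:always} and~\eqref{eq:sym} with $j=\ell$, we have $\E[Z_{11}Z_{22}]=o(1)$ and $\E|Z_{11}Z_{22}|\le5U^4$.

Let $C$ be the corner of $Y'$. Under either law of $Y$, we have $\Pr[C\ne0]\le4\rho$, and the conditional law of $Z$ given $C$ is the same. Put
\[
f_C=\E[Z_{11}Z_{22}\mid C],\qquad f_C^+=\E\big[|Z_{11}Z_{22}|\bigm|C\big].
\]
Then $f_0^+\le5U^4/(1-4\rho)\le6U^4$.

Fix the bijections and the entries of $Y'$ outside the corner, all of which are independent of $C$. Replacing $C$ by $0$ takes at most $4w$ neighboring steps. Applying Fact~\ref{fact:group} and averaging,
\[
|f_C|\le f_C^+\le e^{4\eps w}\big(f_0^++\Gamma^2/n^2\big)\le7e^{4\eps w}U^4\qquad\text{for every }C.
\]
So under either law, $\E[Z_{11}Z_{22}]$ differs from $f_0$ by at most
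\[
56\rho e^{4\eps w}U^4=O\big(N^{-\sigma+2\sigma/5+\sigma/25}\big)=o(1).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:planted}
Fix a submatrix that contains the corner and has between $k$ and $5k$ rows and between $k$ and $5k$ columns. If $Y$ has ones in this submatrix and independent uniform bits elsewhere, then $\E[Z_{11}Z_{22}]\ge1/10$.
\end{lemma}
\begin{proof}
Choose a $k\times k$ part $I\times J$ of the submatrix that contains the corner. Note that $k=o(\ell)$ and $\rho k^2\to\infty$. With probability $1-o(1)$, the matrix $Y'$ has $(1+o(1))\rho k^2$ ones in $I\times J$ and $(1/2+o(1))\rho\ell^2\le m$ ones in total. Given this, $\cA$ succeeds with probability at least $2/3$.

Suppose it succeeds. Its output has at most $m\sqrt U\le U\rho\ell^2$ edges. By~\eqref{eq:small2} for singletons, every weight is at most $(21/20+\sqrt U)w\le Uw$ in absolute value. So $M$ is not reset.

Now apply~\eqref{eq:small2} to $I\times J$ and to the whole matrix. Since $\sigma\le\eta\xi/10$, we have $\sqrt Uk^{-\eta}=o(\rho)$, and so
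\[
\avg(Z_{I\times J})\ge\frac{19}{20}-\frac{21}{40}-o(1)\ge\frac25 .
\]
On all other outcomes the square of this average is still nonnegative. By~\eqref{eq:sym}, $\E[Z_{11}Z_{22}]\ge\frac23\cdot\frac4{25}-o(1)\ge\frac1{10}$.
\end{proof}

\noindent\textbf{The test.}
Given a graph on $N$ vertices, do the following for each ordered $4$-clique $(u_1,u_2,v_1,v_2)$. Order the other vertices at random and cut off $2r$ consecutive lists of length $\ell-2$. For $i\le r$, let $Y^{(i)}$ be the adjacency submatrix whose rows are $u_1,u_2$ and list $2i-1$, and whose columns are $v_1,v_2$ and list $2i$. Run Algorithm~\ref{alg:score} on each $Y^{(i)}$ with fresh coins, and average the $r$ values of $Z_{11}Z_{22}$. Answer ``planted'' if some $4$-clique has average at least $1/20$. This takes polynomial time. Outside their corners, the matrices $Y^{(i)}$ read disjoint sets of vertex pairs, none inside the $4$-clique.

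\smallskip\noindent\textbf{Without a planted clique.}
Fix a quadruple, and condition on it being a clique and on the lists. The $r$ values are independent and bounded by $\Gamma^2$. By Lemma~\ref{lem:null}, each has mean $o(1)$. By Hoeffding's inequality, their average reaches $1/20$ with probability $\exp(-\Omega(r/\Gamma^4))=\exp(-N^{\Omega(1)})$. A union bound over $N^4$ quadruples shows that the test errs with probability $o(1)$.

\smallskip\noindent\textbf{With a planted clique.}
Condition on the planted vertex set and fix a quadruple in it. The number of planted vertices in a list is hypergeometric with mean $(2+o(1))k$. With probability $1-o(1)$, it lies in $[k,4k]$ for every list. Condition on such lists. The $r$ values are again independent, and by Lemma~\ref{lem:planted} each has mean at least $1/10$. By Hoeffding's inequality, the test answers ``planted'' with probability $1-o(1)$.

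This contradicts Hypothesis~\ref{hyp}.\qed

\section{A detailed comparison with other approaches}\label{app:compare}

\subsection{Lower bounds for all cuts}
The lower bounds in~\cite{EKKL,LUZopt,EKK,LM} use accuracy on exponentially many cuts at once. The one in~\cite{LUZ} uses accuracy on all linear queries. The closest to ours is that of Liu and Meng~\cite{LM}, who also use random bipartite graphs, weights of order $\log n/\eps$ and group privacy on a single edge. They decode a graph from the output and then choose a cut that depends on it. For a single cut, an argument that ignores the size and signs of the output cannot give more than $O(n/\eps)$, the error of the Laplace mechanism.

Carlson et al.~\cite{CKST} proved that two $d$-regular graphs whose cuts all agree within a factor $1\pm c/\sqrt d$ must share many edges. Lemma~\ref{lem:two} plays a similar role when the cut is chosen before the output. Building correlated signs from Gaussian projections is a standard rounding idea. What we need in addition is the variance bound of Lemma~\ref{lem:tilt}, which holds for every error matrix.

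\subsection{Guarantees for a fixed query}
Blocki et al.~\cite{BBDS} gave private upper bounds for predetermined cuts. Andoni et al.~\cite{ACK} separated ``for each'' from ``for all'' in non-private sketching. Abowd et al.~\cite{Abowd} showed that requiring nonnegative synthetic data forces a trade-off between the errors of point queries and of their sum. To our knowledge, no earlier lower bound on private cut release depends on the number of output edges. The next remark, based on an idea of Feldman and Talwar~\cite{FT}, shows that ours cannot be proved by counting bits.

\begin{remark}[Short sketches]\label{rem:sketch}
Identify the vertex pairs with distinct elements of a binary field $\mathbb F$ of size between $n^2$ and $2n^2$, and fix a balanced map $\chi:\mathbb F\to\{\pm1\}$. Release a polynomial $f$ of degree at most $m+1$ with probability proportional to $\exp(\frac\eps2\sum_eG_e\chi(f(e)))$. This is $(\eps,0)$-DP and takes $O(m\log n)$ bits.

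Any $m+2$ values of a uniform $f$ are independent. So for unweighted $G\in\cG_m$, the released variables $\chi(f(e))/\tanh(\eps/2)$ are pairwise independent with means $G_e$. For $\eps\le1$, summing them gives single-cut error $O(n/\eps)$. At $m=n^{3/2}$ and $\eps=1$, a synthetic graph with $O(m)$ edges has error $\Omega(n^{5/4})$ on the same class of inputs, by Theorem~\ref{thm:lower}.
\end{remark}

\subsection{Computational hardness}
Dwork et al.~\cite{DNRRV} and Ullman and Vadhan~\cite{UV} proved cryptographic hardness of private synthetic data, and Ghazi et al.~\cite{Core} proved hardness of private coresets. These works introduced and developed the principle that a private algorithm must find valid records it was not given. In Theorem~\ref{thm:hard} the queries are graph cuts, negative weights are allowed, and the hardness comes from the limit on the number of edges. Amplifying a weak planted clique test through random induced subgraphs is an established technique; see Hirahara and Shimizu~\cite{HS}. The new step is to obtain such a test from sparsity and privacy, in Lemmas~\ref{lem:null} and~\ref{lem:planted}.

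\end{document}
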